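# GUARD-ZONE LEARNING WITH MISLABELED SAMPLES: MATCHING THE BEST ZONE IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**—A guard zone is an ellipsoid about the class mean, outside which training samples are discarded. We ask whether a learner can do as well as the best zone without being told its shape or threshold. The class is $N$-variate normal with unknown mean and dispersion, and arbitrary mislabeled samples are added. Fix $t>0$, and consider all zones whose threshold exceeds the mean of the squared distance by at least $t$ standard deviations. Let $\kappa$ be the least number of mislabeled samples in such a zone, per correctly labeled sample. If the overall proportion of mislabeling is below a constant depending on $t$, a polynomial-time algorithm learns the class distribution from $n$ samples with total variation error $O(\kappa)+\tilde O(\sqrt{N^k/n})$, with probability at least 0.89. The exponent $k$ and the constants depend on $t$ alone. Thus one clean zone, of unknown shape, suffices for consistency at a fixed rate of mislabeling. For $t$ above an absolute constant, $k=2$. No smaller exponent is possible, even for learning the mean with known dispersion.

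Guard zone  Learning  Mislabeled samples  Automatic threshold  Robust estimation

## 1. INTRODUCTION

The Generalized Guard-zone Algorithm (GGA) of Pathak and Pal [1] updates the parameters of a class only with those training samples which fall in an ellipsoid about the current mean. It extends an earlier threshold rule of Chien [2]. Its success depends on two choices, the matrix defining the ellipsoid and the threshold.

Pal (Pathak) and Pal [3] proposed to choose the threshold automatically, using the sample Mahalanobis distance and percentage points of a beta distribution. As they point out, their derivation treats the training set essentially as if it were free of mislabeling. The zone obtained is therefore not adapted to the position of the mislabeled samples.

Robust statistics has since largely settled the worst case, in which a proportion $\varepsilon$ of the samples is arbitrary [4]. The optimal error for a normal class is of order $\varepsilon$ plus the sampling error [5]. It can be attained in polynomial time up to logarithmic factors [6]. Diakonikolas *et al.* [7] removed these factors in time quasi-polynomial in $1/\varepsilon$, and asked whether polynomial time suffices. Consistency is possible if the contaminating classes are translates of the correct one [8]. It is also possible under truncation to an unknown set of bounded complexity, when no samples are added [9]. Adaptive cut-offs for a given residual have been studied as well [10].

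However, none of these results answers the question behind the GGA. Suppose that *some* zone excludes nearly all the mislabeled samples, which are otherwise arbitrary. Can a learner who does not know that zone obtain the accuracy it would have permitted?

We show that it can, in polynomial time, for zones whose threshold lies a fixed number of standard deviations above the mean squared distance. Given a rough initial estimate, or a small enough $\varepsilon$, the term $\varepsilon$ in the error is replaced by the contamination *inside the best zone* (Theorems 4.1 and 4.2). A special case answers the question in Ref. [7]. We also show that not knowing the zone raises the number of samples needed for the mean from order $N$ to nearly $N^2$ (Theorem 5.1).

The method rests on the fact that mislabeling only adds samples. A region holding too *few* samples therefore shows how the current estimate is wrong. This one-sided comparison also underlies mixture proportion estimation [11]. We borrow scores defined by positive semi-definite matrices from Ref. [12], polynomial filtering against a reference sample from Refs [13, 14], and one-sided polynomial approximation from Ref. [15]. Stationary points of non-convex objectives were used for robust estimation in Ref. [16]. The lower bound adapts the moment-matching construction of Ref. [17].

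## 2. GUARD ZONES AND MISLABELED TRAINING SAMPLES

Let $x_1,\dots,x_n\in\mathbb R^N$ be the samples carrying a given label. We assume that:

(A1) A fixed but unknown number $n_0\ge3$ of them, called *good*, are drawn independently from $G=\mathcal N(\mu,\Sigma)$, with $\Sigma$ non-singular.

(A2) The others, called *mislabeled*, are arbitrary. They, and the order of the whole list, may depend on the good samples.

For normal classes, Chittineni's model [18] used in Ref. [3] is a special case, conditionally on the true labels.

For a non-zero positive semi-definite matrix $B$, a guard zone is a set

$$Z=\{x:(x-\mu)^\top B(x-\mu)\le\lambda^2\}.$$

Let $\mathcal Z_t$ consist of all zones for which

$$\lambda^2\ge \operatorname{tr}(B\Sigma)+t\,\{2\operatorname{tr}[(B\Sigma)^2]\}^{1/2}.\tag{1}$$

The trace and the square root are the mean and standard deviation of the squared distance under $G$. By Cantelli's inequality, $G(Z)\ge t^2/(1+t^2)$. The contamination of the best zone, chosen in hindsight, is

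$$\kappa_t=\min_{Z\in\mathcal Z_t}\ \frac{\#\{\text{mislabeled samples in }Z\}}{n_0}.\tag{2}$$

*Performance index*

We write $P(\phi)=\int\phi\,dP$. For a normal law $R$, let $H$ be the vector of its orthonormal Hermite polynomials of degrees one and two. Put

$$\rho(G,R)=|G(H)|=\sup\{G(h):\deg h\le2,\ R(h)=0,\ R(h^2)=1\}.$$

In coordinates in which $R=\mathcal N(0,I)$,

$$\rho^2=|\mu|^2+\tfrac12\|\Sigma+\mu\mu^\top-I\|_F^2 .$$

Thus $\rho$ controls the errors in both mean and dispersion, in an affine invariant way.

Unless otherwise stated, $\|\cdot\|_r$ is the norm of $L^r(R)$. Hypercontractivity [19] gives $\|p\|_r\le(r-1)^{(\deg p)/2}\|p\|_2$ for polynomials $p$ and $r\ge2$. By Minkowski's inequality, a sum of squares $s$ of polynomials of degree at most $k$ therefore satisfies

$$\|s\|_r\le(2r-1)^kR(s),\qquad r\ge1.\tag{3}$$

All lemmas are proved in the Appendix.

*Lemma 2.1*

There are absolute constants $c,C>0$ with the following properties. Write $f=G(H)$ and $\rho=|f|$.

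(a) If $\rho\le c$, then $g=dG/dR-1$ satisfies $\|g\|_2\le2\rho$ and $\|g-f^\top H\|_2\le C\rho^{3/2}$. In particular, the total variation distance between $G$ and $R$ is at most $\rho$.

(b) If $|\theta|\le c$, there is a unique normal law $R^\theta$ with $R^\theta(H)=\theta$, and $\rho(G,R^\theta)\le(1+C|\theta|)\,|f-\theta|$.

## 3. THE AUTOMATIC GUARD-ZONE ALGORITHM (AGA)

The algorithm uses an integer $k\ge2$ and constants $c_0\in(0,\frac12]$ and $\delta_0>0$. They depend only on $t$, and are fixed in Section 4. Set

$$\xi=c_0^2/400,\qquad M=20/c_0,\qquad \beta=c_0/5,\qquad D=\binom{N+k}{k}.$$

For $y\ge0$, define

$$u(y)=\frac{(1-y)_+^2-(1-\xi-y)_+^2}{2\xi},\qquad v(y)=u(y)-\left(1-\tfrac\xi2-y\right).$$

Both functions are convex. The derivative $u'$ is Lipschitz, takes values in $[-1,0]$ and vanishes for $y\ge1$. Moreover $u\ge0$ and

$$(1-y)_+-\tfrac\xi2\le u(y)\le(1-y)_+,\qquad 0\le v(y)\le(y-1)_++\tfrac\xi2 .\tag{4}$$

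For a normal law $R$, let $\Psi$ be an orthonormal basis in $L^2(R)$ of the polynomials of degree at most $k$. Let

$$\mathcal C(R)=\{\Psi^\top W\Psi:\ W\succeq0,\ \operatorname{tr}W\le2\}.$$

These are the sums of squares $s$ of such polynomials with $R(s)\le2$. Each defines a soft guard zone, with acceptance weight $u(s(x))$. The matrix $W$ determines both its shape and its size.

Draw $n$ auxiliary standard normal vectors, once. For each normal law $R$, map them affinely to a sample from $R$, and call its empirical distribution $\hat R$.

Start from an estimate $R_0$. Let $\delta_j=\delta_0(1-\beta^2/16)^j$ and $T=\lceil16\beta^{-2}\log n\rceil$. For $j=0,\dots,T-1$, with $R=R_j$ and $\delta=\delta_j$, proceed as follows.

(S1) Set aside, for this stage, the samples with $|\Psi(x_i)|^2>5nD$. Let $P$ be the counting measure of the others.

(S2) For each $\ell=1,\dots,n$, consider

$$J_\ell(s)=\ell^{-1}P(u(s))-\hat R(u(s))+M\delta\,\hat R(v(s)).$$

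Find $s_\ell\in\mathcal C(R)$ at which the derivative of $J_\ell$ along $\tilde s-s_\ell$ is at least $-1/n$ for every $\tilde s\in\mathcal C(R)$. Put $w_\ell=u(s_\ell)$.

(S3) Call $\ell$ *active* if

$$\ell^{-1}P(w_\ell)\le\hat R(w_\ell)-\beta\delta .\tag{5}$$

If no $\ell$ is active, set $R_{j+1}=R$. Otherwise let $w$ be the weight of the smallest active $\ell$, and set

$$R_{j+1}=R^\theta,\qquad\theta=-\tfrac12\beta\delta\,\hat R(wH).$$

The output is $R_T$.

Here $\ell$ is a trial value of $n_0$. Condition (5) says that the zone holds fewer samples than the current estimate predicts, and the update moves probability away from it. The last term of $J_\ell$ will offset the lack of convexity of the first two.

## 4. PERFORMANCE OF THE AGA RELATIVE TO THAT OF THE BEST ZONE

In this section constants may depend on $t$, but on nothing else. Two lemmas are needed. The first controls sampling errors uniformly, so that the same data can be used at every stage.

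*Lemma 4.1*

Let $\omega:[0,\infty)\to[-1,1]$ be Lipschitz. Let $\hat F$ be the empirical distribution of $m\ge\max(D,3)$ independent draws from a normal law $F$. Then

$$E\sup_{s,\tilde s}\,\bigl|(\hat F-F)(\omega(s)\tilde s)\bigr|\le C_{k,\omega}\sqrt{D/m}\,(\log m)^{2k+1}.$$

The supremum is over sums of squares of polynomials of degree at most $k$ with $F(s),F(\tilde s)\le4$.

The second lemma says that any error in the estimate can be detected from inside any zone of $\mathcal Z_t$.

*Lemma 4.2*

For every $t>0$ there are $k\ge2$, $c_0\in(0,\frac12]$ and $\delta_*>0$ for which the following holds. Let $Z\in\mathcal Z_t$ and $\rho(G,R)\le\delta_*$. Let $h$ have degree at most two, with $R(h)=0$ and $R(h^2)=1$. Then there are $s^*\in\mathcal C(R)$ and a function $\psi:\mathbb R^N\to[0,1]$ such that

$$s^*\ge1\text{ outside }Z,\qquad R(\psi h)\ge c_0,\qquad\|s^*-\psi\|_2\le c_0^2/400.\tag{6}$$

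If $t$ is at least an absolute constant $t_0$, one may take $k=2$.

Fix these $k$ and $c_0$. Let $\hat G$ be the empirical distribution of the good samples, and put

$$\eta=C_0\sqrt{D/n_0}\,(\log n_0)^{2k+1}.\tag{7}$$

Assume $\eta\le\frac12$. Apply Lemma 4.1 to both samples, with $\omega=1$, $u$ and $u'$. If $C_0$ is large enough, Markov's inequality shows that all six suprema are at most $\eta$ with probability at least 0.99. We work on this event.

The polynomial classes are affine invariant, so the bounds for $\hat R$ hold for every $R$ at once. Since $4h=(1+h)^2-(1-h)^2$, they also give, for $w=u(s)$ with $s\in\mathcal C(R)$,

$$|\hat R(wH)-R(wH)|\le\eta,\qquad|\hat R(wH)|\le\tfrac12+\eta\le1.\tag{8}$$

Here we used Bessel's inequality, $|R(wH)|\le\|w-\frac12\|_2\le\frac12$.

Write $\kappa=\kappa_t$. We shall take $\delta_0\le\min(\delta_*,1/M)$ sufficiently small and $C_1$ sufficiently large. Consider a stage at which

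$$\rho(G,R)\le\delta,\qquad C_1(\kappa+\eta)\le\delta\le\delta_0,\tag{9}$$

and let $f,g$ be as in Lemma 2.1.

By (3) and Lemma 2.1(a), every $s\in\mathcal C(R)$ has $G(s)\le2+4\cdot3^k\delta\le4$. So the sampling bounds for $\hat G$ apply to $\mathcal C(R)$. Taking $s=|\Psi|^2/D$ gives $\hat G(|\Psi|^2)\le5D$, so no good sample is set aside in (S1). Hence

$$P/n_0=\hat G+\nu,$$

where $\nu$ is a non-negative measure. If $Z$ attains the minimum in (2), then $\nu(Z)\le\kappa$.

*Detection of a deficient zone*

Suppose that $|f|\ge\delta/2$. We show that $\ell=n_0$ is active.

Apply Lemma 4.2 to $Z$ and $h=f^\top H/|f|$, and let $s=s_{n_0}$. Use the stationarity in (S2) with $\tilde s=s^*$, and replace $\hat G,\hat R$ by $G,R$. This gives

$$-C\eta\le\nu\bigl(u'(s)(s^*-s)\bigr)+R\bigl([g\,u'(s)+M\delta\,v'(s)](s^*-s)\bigr).\tag{10}$$

Split $g=g_1+g_2$, with $g_1=\max(g,-M\delta)$. Since $(y-a)_+\le y^2/(4a)$ for $a>0$,

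$$R|g_2|\le\delta/M,\qquad\|g_2\|_2\le2\delta.\tag{11}$$

At every point $x$, the function

$$y\mapsto g_1u(y)+M\delta v(y)=(g_1+M\delta)v(y)+g_1\left(1-\tfrac\xi2-y\right)$$

is convex. So is $u$. In (10) we may therefore replace the derivatives of these two functions by their increments from $s$ to $s^*$.

There remain the terms in $g_2$. As $u'(s)=0$ for $s\ge1$,

$$|u'(s)(s^*-s)|\le\max(1,s^*)\le1+|s^*-\psi| .$$

Also $|u(s^*)-u(s)|\le1$. Using (6), (11) and $v\ge0$, we obtain

$$\nu(u(s))+R(g\,u(s))\le\nu(u(s^*))+R(g\,u(s^*))+M\delta R(v(s^*))+\frac{2\delta}M+2\delta\xi+C\eta.\tag{12}$$

We bound the first three terms on the right.

- The function $u(s^*)$ vanishes outside $Z$, so $\nu(u(s^*))\le\kappa$.
- By (4) and (6), $R(v(s^*))\le\frac32\xi$.
- By (4) and (6), $\|u(s^*)-(1-\psi)\|_2\le\frac32\xi$. Since $R(g)=0$, Lemma 2.1(a) gives
$$R(g\,u(s^*))\le-R(g\psi)+3\delta\xi\le-\tfrac12c_0\delta+C\delta^{3/2}+3\delta\xi .$$

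The choice of constants makes $5\xi+\frac32M\xi+2/M\le c_0/5$. Returning to the empirical measures on the left of (12), we find

$$n_0^{-1}P(w_{n_0})-\hat R(w_{n_0})\le\kappa-\tfrac3{10}c_0\delta+C(\delta^{3/2}+\eta)\le-\beta\delta,$$

by (9). Thus $n_0$ is active.

*Improvement of the estimate*

Still supposing $|f|\ge\delta/2$, the smallest active $\ell$ is at most $n_0$. As $\nu\ge0$, its weight satisfies

$$\hat G(w)\le n_0^{-1}P(w)\le\ell^{-1}P(w)\le\hat R(w)-\beta\delta .$$

Hence $R(gw)\le-\beta\delta+2\eta$. By Lemma 2.1(a), (8) and (9),

$$f^\top\hat R(wH)\le-\beta\delta+3\eta+C\delta^{3/2}\le-\tfrac12\beta\delta .$$

It follows that

$$|f-\theta|^2\le\delta^2-\tfrac12\beta^2\delta^2+\tfrac14\beta^2\delta^2=(1-\beta^2/4)\,\delta^2 .$$

If instead $|f|<\delta/2$, the same bound holds because $|\theta|\le\beta\delta/2$, with $\theta=0$ when no $\ell$ is active. In both cases Lemma 2.1(b) gives

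$$\rho(G,R_{j+1})\le(1+C\delta)(1-\beta^2/8)\,\delta\le\delta_{j+1}.\tag{13}$$

*The final error*

Suppose that $\rho(G,R_0)\le\delta_0$. Let $j^*$ be the first index with $\delta_{j^*}<C_1(\kappa+\eta)$. Since $\delta_T\le\delta_0/n$, we have $j^*\le T$. By (13) and induction, $\rho(G,R_{j^*})\le\delta_{j^*}$.

The algorithm does not know $j^*$, but the later stages do little harm. By (8) and Lemma 2.1(b), every stage satisfies

$$\rho(G,R_{j+1})\le(1+C\delta_j)\{\rho(G,R_j)+\delta_j\}.$$

Since $\sum_{j\ge j^*}\delta_j\le16\beta^{-2}\delta_{j^*}$, we get $\rho(G,R_T)\le C\delta_{j^*}$. Together with the operation count in Section 6, this proves the following result.

*Theorem 4.1*

For every $t>0$ there are $k,\delta_0,C_0,C$, depending only on $t$, with $k=2$ for $t\ge t_0$, such that the following holds. Assume (A1) and (A2), and let $\eta$ in (7) be at most $\frac12$. With probability at least 0.99, for every $R_0$ with $\rho(G,R_0)\le\delta_0$, the AGA returns an estimate with

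$$\rho(G,R_T)\le C(\kappa_t+\eta).\tag{14}$$

For fixed $t$, the number of operations is polynomial in $n$ and $N$. The number of mislabeled samples is unrestricted.

An initial estimate is supplied by a result of Diakonikolas *et al.* [6]. Suppose that a proportion at most $\varepsilon$ of $n\ge(N/\varepsilon)^2\operatorname{polylog}(N/\varepsilon)$ independent normal samples is replaced arbitrarily. Their polynomial-time algorithm returns, with probability at least 0.9, a normal law within total variation distance $\varepsilon\operatorname{polylog}(1/\varepsilon)$ of the true one. Further, for two normal laws at sufficiently small total variation distance, the Mahalanobis distance between the means and the relative Frobenius distance between the dispersions are at most a constant times that distance [20]. Taking $\varepsilon$ to be a small constant, and reordering the samples at random, we obtain $\rho(G,R_0)\le\delta_0$. This gives:

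*Theorem 4.2*

For every $t>0$ there are $\varepsilon_0,C'>0$ such that the following holds. Assume (A1), (A2), $n_0\ge(1-\varepsilon_0)n$ and $n\ge C'N^k\log^{C'}(N+2)$. Then a polynomial-time algorithm, given only the training samples, attains (14) with probability at least 0.89.

*Remarks*

(1) Suppose that the mislabeled samples all lie more than 1.1 standard deviations from $\mu$ along one unknown direction. The corresponding slab belongs to $\mathcal Z_{0.1}$, so $\kappa_{0.1}=0$. For fixed $N$ and a fixed mislabeling rate below $\varepsilon_0$, the error is then $\tilde O(n^{-1/2})$. The bounds of Refs [5–7] remain of order $\varepsilon$.

(2) If the mislabeled proportion is $\varepsilon\le\varepsilon_0$, then always $\kappa_t\le\varepsilon/(1-\varepsilon)$. With $t=t_0$, the total variation error is
$$O\bigl(\varepsilon+N(\log n)^5/\sqrt n\bigr).$$
This gives error $O(\varepsilon)$ in time polynomial in $N$ and $1/\varepsilon$, in the contamination model of Ref. [7], and so answers the question raised there.

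(3) The proof needs $t>0$. For $G=\mathcal N(0,I)$, the polynomial $x_{(1)}^2-1$, where $x_{(1)}$ is the first coordinate, is nowhere positive on the slab $|x_{(1)}|\le1$. An error of this form need not produce a deficit inside that slab.

## 5. A LOWER BOUND ON THE NUMBER OF TRAINING SAMPLES

Let $\Sigma=I$. A learner who is given a clean zone of $\mathcal Z_t$ can average the accepted samples, and obtains the mean with error $O(\sqrt{N/n})$. Without that knowledge, nearly $N^2$ samples are needed to improve on the worst-case order $\varepsilon$.

*Theorem 5.1*

Fix $t>0$, $\zeta\in(0,1)$ and $\varepsilon\in(0,\frac12)$. There is $c=c(t,\zeta)>0$ such that the following holds for all large $N$ and all $n\le N^{2-\zeta}$. For every estimator $\hat\mu$ there are $\mu$ and $Q$ for which

(i) $Q(Z)=0$ for some $Z\in\mathcal Z_t$;

(ii) on $n$ independent draws from $(1-\varepsilon)\mathcal N(\mu,I)+\varepsilon Q$, we have $|\hat\mu-\mu|\ge c\varepsilon$ with probability at least $\frac13$.

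*Proof.* The notation of this proof is local to it. Write $x=(x_0,y)$, with $y\in\mathbb R^d$ and $d=N-1$. Let $\gamma$ be the standard normal law of $y$. Put $m=\lceil N^{1-\zeta/2}\rceil$, so that $n\le m^2$, and fix an integer $\ell>8/\zeta$. For a $d\times m$ matrix $U$ with orthonormal columns, let

$$z_U=(|U^\top y|^2-m)/\sqrt{2m}.$$

*Construction.* Let $S=(t,t+1]$ and $\pi=\gamma(z_U\in S)$. Choose the polynomial $r$ of degree less than $\ell$ for which

$$g(z)=1-r(z)1_S(z)$$

is orthogonal, under the law of $z_U$, to all polynomials of degree less than $\ell$. This is a linear system whose matrix is a Gram matrix on $S$. As $m\to\infty$ it converges to the corresponding non-singular system for the standard normal law. Hence, for large $m$, we have $|r|\le M_0$ on $S$ and $\pi\ge\pi_0>0$. Here $M_0$ and $\pi_0$ depend only on $t$ and $\zeta$.

Let $b=\varepsilon/M_0$, and let $\phi_\pm$ be the densities of $\mathcal N(\pm b,1)$. Put $\Delta=(\phi_+-\phi_-)/2$ and $\chi=|\Delta|/\int|\Delta|$. With respect to $dx_0\,\gamma(dy)$, define

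$$p_{\pm,U}=(1-\varepsilon)\phi_\pm(x_0)+1_S(z_U)\left[\frac{\varepsilon\chi(x_0)}{\pi}\mp(1-\varepsilon)\Delta(x_0)r(z_U)\right].$$

The second term is non-negative because $\int|\Delta|\le b$. Its integral is $\varepsilon$ because $\int\Delta=0$. It vanishes on $\{z_U\le t\}$, which belongs to $\mathcal Z_t$. So these laws satisfy (i), with $\mu=(\pm b,0)$. Moreover,

$$p_{+,U}-p_{-,U}=2(1-\varepsilon)\Delta(x_0)g(z_U),\qquad p_{\pm,U}\le K_0\,p_0,\tag{15}$$

where $p_0=(\phi_++\phi_-+\chi)/3$ and $K_0=6/\pi_0$.

*Correlation between two zones.* Let $a$ be uniform on the unit sphere of $\mathbb R^m$. Let $L_i^U$ be the average over $a$ of the Hermite polynomial $\mathrm{He}_{2i}(a^\top U^\top y)$, normalized in $L^2(\gamma)$. By rotational symmetry, the $L_i^U$ are the orthonormal polynomials in $z_U$. For unit vectors $e,\tilde e$,

$$\gamma\bigl(\mathrm{He}_{2i}(e^\top y)\,\mathrm{He}_{2i}(\tilde e^\top y)\bigr)=(2i)!\,(e^\top\tilde e)^{2i},$$

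and different degrees are orthogonal. Averaging gives $\gamma(L_i^UL_i^V)=E_a|U^\top Va|^{2i}$, which is non-increasing in $i$. The expansion of $g$ contains only terms with $i\ge\ell$. Therefore

$$K(U,V):=\gamma\bigl(g(z_U)g(z_V)\bigr)\le(1+M_0)^2\min\left\{1,\left(\frac{2\ell\|U^\top V\|_F^2}{m}\right)^{\ell}\right\}.\tag{16}$$

For the last bound, write $E_a|U^\top Va|^{2\ell}=E|U^\top VX|^{2\ell}/E|X|^{2\ell}$ with $X$ standard normal in $\mathbb R^m$. Then apply (3) with $k=1$, and use $E|X|^{2\ell}\ge m^\ell$.

*Changing one sample.* Let $U$ be uniformly distributed. Let $\Pi_i$ be the law of the sample when, given $U$, the first $i$ draws have density $p_{+,U}$ and the rest have density $p_{-,U}$. The laws $\Pi_i$ and $\Pi_{i-1}$ differ only in the $i$th draw. Let $Y$ denote the other draws, and let $V$ be a fresh draw from the conditional law of $U$ given $Y$. By (15) and the Cauchy–Schwarz inequality,

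$$d_{TV}(\Pi_i,\Pi_{i-1})\le E\,\bigl\|E[g(z_U)\mid Y]\bigr\|_{L^2(\gamma)}\le\{E\,K(U,V)\}^{1/2}.\tag{17}$$

By (15), the law of $(U,Y,V)$ is at most $K_0^n$ times the law obtained by drawing $Y$ from $p_0$, independently of $U$. Under the latter law, $U$ is independent of $V$.

Fix $V$, and let $\Gamma$ be a $d\times m$ standard normal matrix. In the polar decomposition $\Gamma=UA$, the matrix $U$ is uniform and independent of $A$, and $EA=\alpha I$. The expected least singular value of $\Gamma$ is at least $\sqrt d-\sqrt m$ [21], so $\alpha\ge\sqrt d/2$ for large $N$. Jensen's inequality gives

$$E\exp\left(d\|U^\top V\|_F^2/16\right)\le E\exp\left(\|\Gamma^\top V\|_F^2/4\right)=2^{m^2/2}.$$

Since $n\le m^2$, there is thus a constant $K_1$ such that, under the law in (17),

$$\Pr\{\|U^\top V\|_F^2>K_1m^2/d\}\le e^{-m^2}.$$

Summing (17) over $i$ and using (16),

$$d_{TV}(\Pi_n,\Pi_0)\le n(1+M_0)\left\{(2\ell K_1m/d)^\ell+e^{-m^2}\right\}^{1/2}=O(N^{2-\zeta\ell/4})\to0 .$$

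The class means under $\Pi_n$ and $\Pi_0$ are $2b$ apart. So for some sign and some $U$, the estimator errs by at least $b$ with probability at least $\frac12-o(1)$. This proves the theorem.

*Remarks*

(1) The term $\kappa_t$ in (14) has the right order in the worst case. Choose $b$ so that $(1-\varepsilon)\max(\phi_+,\phi_-)$ is a density; then $b\ge\varepsilon$. Its product with $\gamma$ can be written as $(1-\varepsilon)\mathcal N((\pm b,0),I)+\varepsilon Q_\pm$ for both signs. This is Huber's example [4].

(2) Some restriction on the shape of the zones is necessary. Replace $Q_\pm$ in Remark (1) by the empirical distribution of $\lceil e^{N/20}\rceil$ draws $(x_{0i},y_i)$ from it. For $n\le e^{N/50}$, no atom is drawn twice with probability $1-o(1)$, so the two signs remain indistinguishable. With probability $1-o(1)$, every atom has $|y_i|^2\ge d/2$. The symmetric convex set
$$\{x:|y^\top y_i|<|y_i|^2\text{ for all }i\}$$
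then contains no atom, and has normal probability at least $1-2\lceil e^{N/20}\rceil e^{-d/4}$. Matching the best *convex* zone therefore takes exponentially many samples.

## 6. IMPLEMENTATION

We count arithmetic operations on real numbers and symmetric eigenvalue computations. Only (S2) needs comment. It is carried out by the method of Frank and Wolfe [22] on the set $\{W\succeq0,\ \operatorname{tr}W\le2\}$.

The derivative of $J_\ell$ along $\tilde W-W$ is least either at $\tilde W=0$ or at $\tilde W=2ee^\top$, where $e$ is a unit eigenvector for the least eigenvalue of the gradient. One eigenvalue computation thus tests the stopping condition.

The retained training samples satisfy $|\Psi|^2\le5nD$. On the event of Section 4, so do the auxiliary samples. Along any feasible segment, the derivative of $J_\ell$ is therefore Lipschitz with constant $L=Cn^3D^2$. If the stopping condition fails, moving a fraction $1/(nL)$ of the way to $\tilde W$ lowers $J_\ell$ by at least $1/(2n^2L)$. The values of $J_\ell$ lie in an interval of length $O(n)$, so $O(n^3L)$ steps suffice. The search is cut off after this many steps in any case.

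There are $nT$ searches in all, and $D\le(N+1)^k$. The total cost is thus polynomial for fixed $t$. No numerical experiments are reported.

## 7. CONCLUSION

For a normal class, and given a rough initial estimate, a polynomial-time learner pays only for the mislabeled samples inside the best zone of $\mathcal Z_t$. It need not know that zone, its contamination, or the overall rate of mislabeling. For $t\ge t_0$ its sample size is nearly optimal.

The result has limits. The guarantee is in probability, rather than in mean square as in Ref. [3], and the algorithm revisits the training set. The constants have not been optimized, and for $t<t_0$ the exponent $k$ comes from a compactness argument. We do not know whether $k=2$ is attainable in polynomial time for every $t>0$, or whether thresholds at or below the mean squared distance can be handled efficiently.

## SUMMARY

The automatic choice of a guard zone is treated as a competition with the best zone chosen in hindsight. At each stage the algorithm looks for a soft zone holding fewer samples than the current normal estimate predicts, and corrects the estimate accordingly. Starting from a rough estimate, its error is bounded by a constant times the contamination of the best zone satisfying (1), plus a sampling term. Nearly $N^2$ samples are necessary for such a guarantee, and exponentially many are necessary if all convex zones are admitted.

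## APPENDIX

*Proof of Lemma 2.1*

(a) Choose coordinates with $R=\mathcal N(0,I)$ and $\Sigma=I+\operatorname{diag}(b_i)$. Then $|\mu|$ and $|b|$ are $O(\rho)$. Direct integration gives

$$\log(1+\|g\|_2^2)=\sum_i\left[-\tfrac12\log(1-b_i^2)+\frac{\mu_i^2}{1-b_i}\right]=\rho^2+O(\rho^3).$$

So $\|g\|_2^2=\rho^2+O(\rho^3)$. The projection of $g$ on the span of $H$ is $f^\top H$, whose squared norm is $\rho^2$. Both bounds follow.

(b) The vector $\theta$ prescribes the first and second moments. For small $\theta$ the resulting dispersion is positive definite, so $R^\theta$ exists and is unique.

Let $\deg h\le2$, $R^\theta(h)=0$ and $R^\theta(h^2)=1$. Expanding $h$ in $1$ and $H$,

$$G(h)=G(h)-R^\theta(h)\le|f-\theta|\,\|h\|_2 .$$

By part (a) for $R^\theta$, and by (3), we have $1=R^\theta(h^2)\ge(1-18|\theta|)R(h^2)$. The result follows.

*Proof of Lemma 4.1*

Let $X_1,\dots,X_m$ be the sample, and let $\sigma_i$ be independent random signs. Take $\Psi$ orthonormal under $F$, and put $Y_i=\sigma_i\Psi(X_i)\Psi(X_i)^\top$. The Rademacher average of the class of functions $s$ is

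$$r_m=E\sup_s\Bigl|m^{-1}\sum_i\sigma_is(X_i)\Bigr|=4m^{-1}E\Bigl\|\sum_iY_i\Bigr\|.$$

For independent centred symmetric $D\times D$ matrices, Ref. [23] gives

$$E\Bigl\|\sum_iY_i\Bigr\|\le C\Bigl\{\log(2D)\,\Bigl\|\sum_iEY_i^2\Bigr\|\Bigr\}^{1/2}+C\log(2D)\,\{E\max_i\|Y_i\|^2\}^{1/2}.$$

By (3) and the Cauchy–Schwarz inequality, $\|EY_i^2\|\le9^kD$. By (3) with $r=2\log m$, the last square root is at most $CD(\log m)^k$. Hence

$$r_m\le C\sqrt{D/m}\,(\log m)^{k+1}.$$

The same moment bound gives a level $A=C(\log m)^k$ with $F((\tilde s-A)_+)\le A/m$ for every $\tilde s$. Write $\tilde s=\min(\tilde s,A)+(\tilde s-A)_+$.

The second part contributes at most

$$\sup_{\tilde s}(\hat F+F)((\tilde s-A)_+)\le2A/m+\sup_{\tilde s}|(\hat F-F)((\tilde s-A)_+)| .$$

By symmetrization and the contraction inequality [24], its expectation is at most $2A/m+4r_m$.

The first part contributes $A$ times a product of the two bounded functions $\omega(s)$ and $\min(\tilde s/A,1)$. These are Lipschitz functions of $s$ and of $\tilde s$. Use $4ab=(a+b)^2-(a-b)^2$, and apply contraction first to the squares and then to the two factors. This bounds the expected contribution by $CA(r_m+m^{-1/2})$. Adding the two bounds proves the lemma.

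The proof of Lemma 4.2 uses the following inequality, which is independent of the dimension. The rotation step in its proof is that of Sturm and Zhang [25].

*Lemma A.1*

For every $t>0$ there is $c(t)>0$ with the following property. Let $G=\mathcal N(0,I)$. Let $q=x^\top Bx-\operatorname{tr}B$, and let $h$ be a polynomial of degree at most two, both with mean zero and variance one. Then

$$G(h_+1_{\{q\le t\}})\ge c(t).$$

*Proof.* First let $h=x^\top\tilde Bx-\operatorname{tr}\tilde B$. Let $X$ be an $N\times m$ standard normal matrix, with $m$ to be chosen, and put

$$A=X^\top BX-(\operatorname{tr}B)I,\qquad\tilde A=X^\top\tilde BX-(\operatorname{tr}\tilde B)I .$$

For a unit vector $a\in\mathbb R^m$, we have $q(Xa)=a^\top Aa$ and $h(Xa)=a^\top\tilde Aa$. The averages $\bar q=\operatorname{tr}A/m$ and $\bar h=\operatorname{tr}\tilde A/m$ are quadratic polynomials in $X$, with mean zero and variance $1/m$. Both matrices have expected squared Frobenius norm at most $m^2$.

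A quadratic polynomial $y$ in normal variables with mean zero and variance one has $\|y\|_4\le3$. Hölder's inequality gives $E|y|\ge1/9$, so $Ey_+\ge1/18$. By the Cauchy–Schwarz inequality, $\Pr\{y\ge1/36\}\ge36^{-2}$.

Apply this to $\sqrt m\,\bar h$, and use Chebyshev's inequality for $\bar q$ and the two norms. For suitable $m$ and $K$, depending only on $t$, the event

$$\bar h\ge\frac1{36\sqrt m},\qquad\bar q\le\frac t2,\qquad\|A\|_F,\|\tilde A\|_F\le K$$

has probability at least $36^{-2}/2$.

Every real symmetric matrix has constant diagonal in some orthonormal basis. Take such a basis for $A$. Each of its vectors has $a^\top Aa=\bar q$, and one of them has $a^\top\tilde Aa\ge\bar h$. On the above event there is therefore a spherical cap, of radius depending only on $t$, on which

$$q(Xa)\le t,\qquad h(Xa)\ge1/(72\sqrt m).$$

Now take $a$ uniform on the sphere and independent of $X$. Then $Xa$ has law $G$, which proves this case with some constant $c_1(t)$.

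In general, write $h=h_1+h_2$, with $h_1$ linear and $h_2$ of the form just treated. Let $S=\{q\le t\}$. Averaging over $x\mapsto-x$,

$$G(h_+1_S)=\tfrac12G\bigl([(h_2+h_1)_++(h_2-h_1)_+]1_S\bigr).$$

By convexity this is at least $G((h_2)_+1_S)\ge c_1(t)\|h_2\|_2$, with norms taken under $G$. It is also at least $\frac12\{G(|h_1|1_S)-\|h_2\|_2\}$. Since $h_1$ is normal and $G(S)\ge t^2/(1+t^2)$, we have $G(|h_1|1_S)\ge c_2(t)\|h_1\|_2$. As $\|h_1\|_2^2+\|h_2\|_2^2=1$, one of the two bounds exceeds a positive constant depending only on $t$. The lemma follows.

*Proof of Lemma 4.2*

Let $q$ be the squared distance defining $Z$, standardized under $G$. Then $\{q\le t\}\subset Z$. By Lemma 2.1(a) and (3), for small $\delta_*$,

$$R(q^2)\le2,\qquad G(h)=O(\delta_*),\qquad G(h^2)=1+O(\delta_*).$$

*Large $t$.* For a small absolute constant $\sigma$, put

$$t_0=1/\sigma,\qquad s^*=\sigma^2q^2+(\tfrac12+\sigma h)^2,\qquad\psi=\min(s^*,1).$$

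Then $s^*\in\mathcal C(R)$ with $k=2$, and $s^*\ge1$ outside $Z$ when $t\ge t_0$.

The event $s^*>1$ requires $|q|>1/(2\sigma)$ or $|h|>1/(3\sigma)$. By hypercontractivity its probability is $O(\sigma^{12})$. Hölder's inequality then gives $\|s^*-\psi\|_2=O(\sigma^3)$. Also $R(s^*h)=\sigma+O(\sigma^2)$. Thus (6) holds with $c_0=\sigma/2$, once $\sigma$ is small enough.

*General $t$.* Apply Lemma A.1, with $t/2$, to the standardization of $-h$ under $G$. Passing back to $h$, and from $G$ to $R$, costs $O(\delta_*)$. So for small $\delta_*$ there is $c_0=c_0(t)\in(0,\frac12]$ such that

$$R(h_-1_{\{q\le t/2\}})\ge2c_0,\qquad h_-=(-h)_+ .$$

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to one on $(-\infty,t/2]$ and to zero on $[3t/4,\infty)$. Put

$$\psi=1-\chi(q)\min(1,h_-/c_0).$$

Since $R(h)=0$ and $h_-\min(1,h_-/c_0)\ge h_--c_0$, we have $R(\psi h)\ge c_0$.

Define $y=\{(1-\sqrt\psi)/(t-q)\}^{1/2}$ for $q<t$, and $y=0$ otherwise. This is a fixed bounded continuous function of $(q,h)$, and $\psi=\{1-(t-q)y^2\}^2$. For a polynomial $Y$ in two variables, put

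$$s^*=\{1-(t-q)Y(q,h)^2\}^2 .$$

Whatever $Y$ may be, $s^*$ is a square and is at least one outside $Z$. It remains to choose $Y$ of bounded degree.

By hypercontractivity, the law of $(q,h)$ under $R$ belongs to the set $\mathcal P$ of laws $\pi$ on $\mathbb R^2$ with $\int e^{c|z|}d\pi(z)\le C$, for absolute constants $c,C$. This set is weakly compact.

For each $\pi\in\mathcal P$, polynomials are dense in $L^{16}(\pi)$. Indeed, if $\phi\in L^{16/15}(\pi)$ annihilates them, the Fourier transform of $\phi\,d\pi$ is real analytic with all derivatives zero at the origin, so $\phi=0$. By Hölder's inequality, $Y\to y$ in $L^{16}(\pi)$ implies $s^*\to\psi$ in $L^2(\pi)$. Hence some $Y$ satisfies

$$\int(s^*-\psi)^2d\pi<(c_0^2/400)^2 .$$

For fixed $Y$ the integrand is continuous and of polynomial growth, so the integral is weakly continuous on $\mathcal P$. The inequality therefore persists in a neighbourhood of $\pi$. By compactness, finitely many polynomials $Y$ serve for all of $\mathcal P$.

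Let $k=2+4\max\deg Y$, which depends only on $t$. Finally, $R(s^*)\le1+c_0^2/400\le2$, so $s^*\in\mathcal C(R)$. This proves (6).
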